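# On the Limits of Greedy Delivery Schemes for Decentralized Coded Caching

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yan, Tang and Chen proposed two XOR delivery algorithms for decentralized coded caching. The set centered one (SGD) searches all user subsets, while the much cheaper bit centered one (BGD) builds each XOR one bit at a time. We ask how much is lost by building XORs a few bits at a time. Suppose that $K$ users request distinct files of $F$ bits and cache each bit independently with a fixed probability $q\in(0,1)$. Let $K\to\infty$ with $\ln(KF)=K^{o(1)}$, and take logarithms to base $1/q$. Call an algorithm *greedy of width $r$* if each step irrevocably adds at most $r$ new bits to one XOR, and deleting bits not yet picked never changes its past steps. We prove that the best coding gain of such algorithms is asymptotically
$$\max\Big\{\log F,\ \tfrac12\big(\log KF+\min\{r,\log KF\}\big)\Big\}.$$
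SGD attains $\log KF$, which is optimal among all XOR cooperative deliveries. For $F\le K$, BGD needs asymptotically twice the rate of SGD, and no other fit function does better. For $F\ge K$, a new polynomial-time algorithm attains the width-one optimum $\log F$. The results on SGD and on width one also hold for the original fixed-size placement when $F/\ln K\to\infty$.

## I. Introduction

Caching moves traffic away from busy hours. Users fill their memories in a placement phase, before requests are known, and the server supplies what is missing in a delivery phase. Maddah-Ali and Niesen showed that one XOR can then serve many users with different requests [2], even if the caches are filled at random [3]. However, their decentralized delivery needs very long files [4].

For shorter files, Yan, Tang and Chen [1] proposed *set centered greedy coded delivery* (SGD) and *bit centered greedy coded delivery* (BGD). SGD visits every subset of users. BGD starts from one bit and repeatedly merges the bit that scores best under a fit function. The two were close in simulations with at most 16 users, and BGD was recommended as a substitute for SGD in large systems. Two questions were left untouched.

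1. Does BGD stay close to SGD as the number of users grows? The only rate proved for these algorithms in [1] is that of SGD as $F\to\infty$ with $K$ fixed.
2. If it does not, can a better fit function repair the loss? Otherwise, how many bits must be merged at once?

In this paper, we answer these questions for distinct requests, independent caching with a fixed probability, and $K\to\infty$ with $\ln(KF)=K^{o(1)}$. We identify a family of delivery algorithms, *greedy of width $r$*. It contains BGD with any fit function ($r=1$) as well as SGD ($r=K$). We derive a lower bound on the rate of the family and match it for every $r$. The asymptotic coding gains are as follows.

| Delivery | $F\le K$ | $F\ge K$ |
|---|---|---|
| SGD, and best XOR cooperative delivery | $\log KF$ | $\log KF$ |
| Best greedy of width $r\le\log KF$ | $\frac12(\log KF+r)$ | $\max\{\log F,\frac12(\log KF+r)\}$ |
| Best greedy of width one | $\frac12\log KF$ | $\log F$ |
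| BGD | $\frac12\log KF$ | between $\log K$ and $\log F$ |

Section II gives the model and background. Section III derives the lower bound, and Section IV analyzes SGD and BGD. Section V presents two new algorithms that meet the bound. Section VI treats the fixed-size placement, and Section VII concludes.

**Notations:** $\log$ has base $1/q$, and $\ln$ is the natural logarithm. The set of users is $\mathcal K=\{1,\dots,K\}$, and $n=KF$. Implicit constants may depend on $q$ and on a fixed $\varepsilon\in(0,1)$.

## II. Problem Setting and Background

### A. Problem Setting

A server has $N\ge K$ files of $F$ bits and an error-free shared link to $K\ge3$ users. The cache fraction $q=M/N\in(0,1)$ is fixed. We consider two placements.

- *Independent placement* (IP) [5]: every user caches every bit independently with probability $q$, so the memory constraint holds in expectation.
- *Original placement* (OP) [1], [3]: every user caches a uniformly random set of $qF$ bits of each file, independently over users and files.

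We use IP until Section VI. Throughout, the users request distinct files.

Each of the $n$ bits $b$ of the requested files has an *intended user* $k_b$. Its *cover set* $\mathcal T_b$ is the set of other users that cache it, and $b$ *covers* every subset of $\mathcal T_b$. The bit is *listed* if $k_b$ does not cache it. The input of a delivery algorithm is the *list* $\mathcal L$ of listed bits, given with their names, intended users and cover sets. Note that $\mathbb E|\mathcal L|=(1-q)n$.

Two bits $b,c$ are *compatible* if $k_b\in\mathcal T_c$ and $k_c\in\mathcal T_b$. A *merged bit* is a set of pairwise compatible listed bits. Its XOR serves all its intended users in one time slot. For a set $B$ of bits, write
$$\mathcal K_B=\{k_b:b\in B\},\qquad \mathcal T_B=\bigcap_{b\in B}\mathcal T_b,\qquad \mathcal T_\emptyset=\mathcal K .$$

An *XOR cooperative delivery* [1] covers the list with merged bits. Its rate $R$ is the number of time slots divided by $F$, and its *coding gain* is $K(1-q)/\mathbb E[R]$. All limits are taken in the regime
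$$K\to\infty,\qquad \ln n=K^{o(1)}. \tag{1}$$
This includes all polynomial and quasi-polynomial file sizes, and lies within the case $F\ll2^K$ for which BGD was designed.

### B. Related Work

The two algorithms of [1] work as follows.

*SGD* visits the sets $\mathcal S\subset\mathcal K$ in a fixed order of nonincreasing size. While every $k\in\mathcal S$ has an unsent listed bit covering $\mathcal S\setminus\{k\}$, it sends the XOR of the first such bits.

*BGD* sorts the list by decreasing $|\mathcal T_b|$, and then lexicographically by $\mathcal T_b\cup\{k_b\}$. We break remaining ties by name. It starts a merged bit $B$ with the first unsent bit. While some unsent bit $c$ is compatible with all of $B$, it adds the last such bit that maximizes the *fit* $|\mathcal T_B\cap\mathcal T_c|$. It then sends $B$ and starts again.

The closest finite-length analysis is by Shanmugam *et al.* [4]. They showed that XOR delivery under random placement needs $F$ of order at least $(g/K)(N/M)^{g-1}$ for a gain of $4g/3$. With a modified placement, their efficient scheme has rate about $4K/(3(g+1))$ for $F=O(\lceil N/M\rceil^{g+1}(\ln (N/M))^{g+2}(2e)^g)$. These bounds leave a constant factor in the gain undetermined, and that factor is our subject.

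Niesen and Maddah-Ali [5] introduced online merging rules. By analogy with graph coloring, they predicted a first-fit gain of $\frac12\log K$ with one pending request per user. Saberali *et al.* [6] analyzed an online rule for $F=1$ by differential equations. Further finite-length algorithms appear in [7], [8], and a worst-case approximation algorithm in [9].

For $F=1$, the compatibility graph is an Erdős–Rényi graph. The factor two between first-fit and optimal coloring is then classical [10], [11], and our upper bounds adapt the strategy of [11] of finding cliques in every large vertex set. Gamarnik, Kızıldağ and Warnke [12] proved a factor-two barrier for online algorithms that seek one large independent set. They also showed that look-ahead overcomes it, with a budget determined up to constants. These results do not cover BGD, which reads all cover sets before choosing, or the dependent graphs that arise for $F>1$.

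## III. A Lower Bound on Greedy Delivery Rate

The following family is modeled on the adaptive priority algorithms of Borodin, Nielsen and Rackoff [13].

**Definition 1.** A *merging algorithm of width $r$* is defined on all lists. It maintains a family of disjoint merged bits, initially empty. In each *step* it picks a set $C$ of between $1$ and $r$ unpicked bits, and a set $B$ that is either empty or in the family, such that $B\cup C$ is a merged bit. It replaces $B$ by $B\cup C$. When all bits are picked, each member of the family is sent.

The algorithm is *greedy* if, for every list and every $t$, deleting bits that are not picked in the first $t$ steps leaves those steps unchanged. It may use a random seed independent of the placement.

There is no restriction on running time.

**Example 1.** Suppose that each step takes the best feasible choice under a ranking determined by the previous steps. Then the algorithm is greedy, because deleting losing candidates does not change the winner. Hence BGD is greedy of width one. It remains so if the fit is replaced by any function of the candidate bit and the past. The online rules of [5], with fixed arrival times and deadlines, also have width one. SGD is greedy of width $K$.

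Rules that rank a bit by its number of unpicked neighbors, or that undo earlier merges, are in general outside the family.

Define
$$G_r=\max\Big\{\log F,\ \tfrac12\big(\log n+\min\{r,\log n\}\big)\Big\}.$$
Let $\tau_j$ be the maximum of $|\mathcal T_B|$ over all sets $B$ of $j$ bits with distinct intended users.

**Lemma 1.** *Under IP or OP, for integers $0\le j\le K$ and $s\ge1$,*
$$\mathbb E[\tau_j^s]\le e^s\big(Kq^j+2(j+s)\ln n\big)^s .$$

The proof is in Appendix A.

**Theorem 1.** *Under IP with distinct requests, for all $K\ge3$ and $F,r\ge1$, every greedy algorithm of width $r$ satisfies*
$$\mathbb E[R]\ge\Big(1-\frac{c_q}{\ln^2n}\Big)\frac{K(1-q)}{G_r+5\log\ln n},$$
*where $c_q$ depends only on $q$.*

*Proof.* Let $\mathcal P_j$ be the family of merged bits of size $j$ formed at any time during the run, with $\mathcal P_0=\{\emptyset\}$. Its members are disjoint, so $|\mathcal P_j|\le n$. Let $Y_{j,s}$ count the steps with $|B|=j$ and $|C|=s$, and put $h=j+s$.

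Fix a set $C$ of $s$ bits with distinct intended users. Define $\mathcal P_j^C$ like $\mathcal P_j$, but for the run on $\mathcal L\setminus C$. This run is independent of how the bits of $C$ are cached.

Suppose that the actual run adds $C$ to a merged bit $B$ of size $j$. No bit of $C$ was picked earlier, so the greedy property gives $B\in\mathcal P_j^C$. Moreover, $\mathcal K_C\subset\mathcal T_B$, and each bit of $C$ covers the other $h-1$ users of $B\cup C$. Therefore
$$\mathbb P(\text{such a step occurs})\le q^{s(h-1)}\,\mathbb E\big|\{B\in\mathcal P_j^C:\mathcal K_C\subset\mathcal T_B\}\big|. \tag{2}$$

The right side refers to a different run for each $C$. To return to the actual run, observe that with probability $q^s$ no bit of $C$ is listed. This event is independent of the run on $\mathcal L\setminus C$, and on it the two runs coincide. Thus
$$\mathbb E\big|\{B\in\mathcal P_j^C:\mathcal K_C\subset\mathcal T_B\}\big|\le q^{-s}\,\mathbb E\big|\{B\in\mathcal P_j:\mathcal K_C\subset\mathcal T_B\}\big|. \tag{3}$$

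For a given $B$, at most $(F|\mathcal T_B|)^s$ sets $C$ satisfy $\mathcal K_C\subset\mathcal T_B$. Summing over $C$ and using (2), (3) and Lemma 1, we obtain
$$\mathbb E[Y_{j,s}]\le n\,(Fq^{h-2})^s\,\mathbb E[\tau_j^s]\le n\Big[eq^{-2}\big(nq^{h+j}+2hFq^h\ln n\big)\Big]^s. \tag{4}$$

Now let $h\ge G_r$ and $s\le r$. Then $Fq^h\le q^{h-G_r}$. Also
$$j\ge\max\{0,G_r-r\}\ge\log n-G_r,$$
so $nq^{h+j}\le q^{h-G_r}$. The bracket in (4) is therefore at most
$$\beta_h=9h\,q^{h-G_r-2}\ln n .$$

Let $X_h$ count the transmitted XORs of size $h$. Each was completed by a step with $j+s=h$. If $\beta_h\le\frac12$, summing (4) over $s$ gives $\mathbb E[X_h]\le2n\beta_h$. If $\beta_h>\frac12$, the same bound follows from $X_h\le n$.

With $H=G_r+5\log\ln n=O(\ln n)$, we get
$$\sum_{h>H}h\,\mathbb E[X_h]\le18q^{-2}n\ln n\sum_{h>H}h^2q^{h-G_r}=O\Big(\frac n{\ln^2n}\Big).$$
All other listed bits travel in XORs of size at most $H$. Hence
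$$F\,\mathbb E[R]\ge\frac{(1-q)n-O(n/\ln^2n)}{H}.\qquad\blacksquare$$

The two terms in (4) suggest two ways to build a large XOR.

- **P1.** Let the users emerge during merging. A new bit must cover the current users, and its own user must cache the current bits. Paying for both conditions gives the threshold $\frac12(\log n+r)$.
- **P2.** Keep a small set of users inside $\mathcal T_B$ from the start. Only the first condition then remains, which gives the threshold $\log F$.

Theorem 1 shows that no combination of the two is asymptotically better than the better one.

## IV. The Rates of SGD and BGD

Put $w=\lceil n/\ln^3n\rceil$. Call a pair of integers $j\ge0$, $s\ge1$ *$\varepsilon$-admissible* if
$$j\le(1-\varepsilon)\log K,\qquad 2j+s\le(1-\varepsilon)\log n .$$
The next lemma holds for all choices of sets simultaneously, so it applies to whichever bits an algorithm leaves behind.

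**Lemma 2.** *Under IP and (1), for large $K$, the following holds with probability at least $1-e^{-n}$. Let $(j,s)$ be any $\varepsilon$-admissible pair. Let $W,B_1,\dots,B_w$ be any pairwise disjoint sets of bits, where $|W|=w$ and each $B_i$ consists of $j$ bits with distinct intended users. Then there are $i$ and $C\subset W$ with $|C|=s$ such that every bit of $C$ is compatible with every other bit of $B_i\cup C$.*

The proof is in Appendix B.

**Theorem 2.** *Assume IP, distinct requests and (1).*

*(a) SGD satisfies*
$$\mathbb E[R_{\rm SGD}]=(1+o(1))\frac{K(1-q)}{\log n},$$
*and no XOR cooperative delivery has asymptotically smaller average rate.*

*(b) BGD satisfies*
$$\frac{(1-o(1))K(1-q)}{\max\{\log F,\frac12\log n\}}\le\mathbb E[R_{\rm BGD}]\le\frac{(1+o(1))K(1-q)}{\min\{\log K,\frac12\log n\}} .$$

*Proof.* Each algorithm uses at most $n$ slots, so events of probability $o(1/\ln n)$ can be ignored. We may thus assume the conclusion of Lemma 2.

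(a) Let $h=\lceil\log n\rceil+2$. A merged bit of size $h$ exists with probability at most $n^hq^{h(h-1)}\le q^h\le1/n$. Hence every XOR cooperative delivery has
$$F\,\mathbb E[R]\ge\frac{(1-q)n-1}{\log n+2}.$$
This first-moment bound is in the spirit of [4].

For the upper bound, let $s=\lfloor(1-\varepsilon)\log n\rfloor$. Once SGD has visited all user sets of size $s$, the unsent bits contain no merged bit of size $s$. By Lemma 2 with $j=0$, fewer than $w$ bits remain. So SGD uses at most $|\mathcal L|/s+w$ slots. Take expectations and let $\varepsilon\to0$.

(b) The lower bound is Theorem 1 with $r=1$. For the upper bound, let
$$g=\big\lfloor(1-\varepsilon)\min\{\log K,\tfrac12\log n\}\big\rfloor .$$
We may assume $|\mathcal L|\ge w$. Let $W$ be the last $w$ bits that BGD picks. At most $w$ XORs contain a bit of $W$.

Every other XOR was closed while all of $W$ was unpicked, so no bit of $W$ extends it. For $1\le j<g$, the pair $(j,1)$ is $\varepsilon$-admissible. By Lemma 2, fewer than $w$ of these XORs have size $j$. Thus BGD uses at most $|\mathcal L|/g+gw$ slots, where $gw=O(n/\ln^2n)$. Take expectations and let $\varepsilon\to0$. $\blacksquare$

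**Corollary 1.** *Under the assumptions of Theorem 2, if $F\le K$, then*
$$\mathbb E[R_{\rm BGD}]\big/\mathbb E[R_{\rm SGD}]\to2 .$$
*If $\log F/\log K\to\gamma\in(1,\infty)$, the lower limit of this ratio is at least $1+1/\gamma$.*

The proof of (b) does not use the form of the fit function. For $F\le K$, every fit function therefore gives the same first-order rate, including a constant one.

## V. New Delivery Strategies

### A. Sampled Set Delivery

The first algorithm follows P2. It resembles SGD, but visits only a small random sample of user sets.

> **Algorithm 1 (Sampled Set Delivery).** Let $g=\lfloor(1-\varepsilon)\log F\rfloor$ and $m=\lceil(1+\varepsilon)(1-q)n/g\rceil$.
>
> 1. In each of $m$ rounds, draw an independent uniform set $\mathcal S$ of $g$ users. For each $k\in\mathcal S$ in turn, pick its first unpicked listed bit that covers $\mathcal S\setminus\{k\}$, if there is one. Send the XOR of the bits picked in the round, if any.
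> 2. Send the remaining bits singly, in a fixed order.

This algorithm is greedy of width one and makes $O(KF^2\log F)$ cache lookups.

**Theorem 3.** *Assume IP, distinct requests, (1) and $F\ge K$. Then Algorithm 1 satisfies*
$$\mathbb E[R]\le\Big(\frac{1+\varepsilon}{1-\varepsilon}+o(1)\Big)\frac{K(1-q)}{\log F}.$$

*Proof.* Put $\theta=K^{-1/3}$. By Chernoff bounds, the following hold except with probability $Ke^{-\Omega(F)}+n^2e^{-\Omega(K^{1/3})}=o(1/\ln n)$:

- every user has at most $(1+\varepsilon/2)(1-q)F$ listed bits;
- $|\mathcal T_b|\ge(1-\theta)q(K-1)$ for every bit $b$;
- $|\mathcal T_b\cap\mathcal T_c|\le(1+\theta)q^2(K-1)$ for all distinct bits $b,c$ of the same file.

Fix such a placement. Suppose that user $k$ has $v\ge F^{1-\varepsilon/2}$ unpicked listed bits at the start of a round. Condition on the past and on $k\in\mathcal S$. Let $Y$ count those bits that cover $\mathcal S\setminus\{k\}$. Since $g=K^{o(1)}$,
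$$\mathbb E[Y]\ge v\Big((1-\theta)q-\frac g{K-1}\Big)^{g-1}=(1-o(1))\,vq^{g-1},$$
$$\mathbb E[Y(Y-1)]\le v^2\big((1+\theta)q^2\big)^{g-1}=(1+o(1))(vq^{g-1})^2 .$$
Here $vq^{g-1}\ge F^{\varepsilon/2}\to\infty$. Hence $\mathbb P(Y>0)\ge\mathbb E[Y]^2/\mathbb E[Y^2]=1-o(1)$, uniformly in the past.

Call a round *good for $k$* if $k$ is served in it or already has fewer than $F^{1-\varepsilon/2}$ bits left. Given the past, each round is good with probability at least $(1-o(1))g/K$. The number of good rounds therefore dominates a binomial variable with mean $(1+\varepsilon-o(1))(1-q)F$.

Except with probability $e^{-\Omega(F)}$, this number exceeds the number of listed bits of $k$, so $k$ ends with fewer than $F^{1-\varepsilon/2}$ bits. By a union bound over users, at most $m+KF^{1-\varepsilon/2}$ slots are used, except with probability $o(1/\ln n)$. The claim follows since $F^{-\varepsilon/2}=o(1/\log F)$. $\blacksquare$

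### B. Batched Bit Delivery

The second algorithm follows P1. It finishes a greedy phase with an exhaustive search, a familiar device for finding cliques; compare the use of look-ahead in [12].

> **Algorithm 2 (Batched Bit Delivery).** Let $r'=\min\{r,\log n\}$, $j=1+\lfloor(1-\varepsilon)(\log n-r')/2\rfloor$ and $s=\lceil(1-\varepsilon)r'\rceil$. Repeat until all bits are sent:
>
> 1. Start $B$ with the first unpicked bit.
> 2. While $|B|<j$ and some unpicked bit extends $B$, add the first such bit.
> 3. If $|B|=j$ and some $s$ unpicked bits jointly extend $B$, add the first such set.
> 4. Send $B$.

In Step 3, sets are ordered by their users and then by the names of their bits. Since $s\le r$, the algorithm is greedy of width $r$. For a given set of $s$ users, each user's bit can be sought separately. The running time is therefore $K^s$ times a polynomial in $n$.

**Theorem 4.** *Assume IP, distinct requests, (1) and $G_r>\log F$. Then Algorithm 2 satisfies*
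$$\mathbb E[R]\le\Big(\frac1{1-\varepsilon}+o(1)\Big)\frac{K(1-q)}{G_r}.$$

*Proof.* The assumption gives $G_r=\frac12(\log n+r')$ and $\log n-r'<2\log K$. Hence
$$j\le(1-\varepsilon)\log K+1,\qquad 2j+s\le(1-\varepsilon)\log n+3,\qquad j+s\ge(1-\varepsilon)G_r .$$
For large $K$, the pair $(j,s)$ and all pairs $(i,1)$ with $i<j$ are thus $\varepsilon/2$-admissible.

As in Theorem 2(b), let $W$ be the last $w$ bits picked, and consider the XORs that avoid $W$. Those of size $i<j$ cannot be extended by one bit of $W$. Those of size $j$ cannot be extended by $s$ bits of $W$. By Lemma 2, each of these sizes occurs fewer than $w$ times. All others have size $j+s$. The number of slots is at most $|\mathcal L|/(j+s)+(j+1)w$, and the claim follows. $\blacksquare$

### C. The Optimal Rate of Each Width

**Theorem 5.** *Assume IP, distinct requests and (1). For any $r=r(K)\ge1$, the least average rate of a greedy algorithm of width $r$ is*
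$$(1+o(1))\,\frac{K(1-q)}{G_r}.$$

*Proof.* Theorem 1 gives the lower bound, since $G_r\ge\frac12\log n$. If $G_r=\log F$, then $F\ge K$ and Theorem 3 applies. Otherwise Theorem 4 applies. Let $\varepsilon\to0$. $\blacksquare$

Three consequences are worth noting.

- For $F\ge K$, Algorithm 1 with $\varepsilon\to0$ slowly is asymptotically at least as good as BGD with any fit function.
- If $\log K=o(\log F)$, this polynomial-time algorithm is asymptotically optimal among all XOR cooperative deliveries.
- Beating width one by a constant factor requires $r\ge\max\{0,\log(F/K)\}+\Omega(\log n)$. For instance, when $F=K^2$, width one gives gain $2\log K$. Choosing as many as $\log K$ bits jointly gives no first-order improvement.

## VI. Extension to the Original Placement

Under OP, the bits of a file are cached dependently and the list has a fixed length, so (3) is unavailable. For width one, we instead exchange a listed bit with a cached one.

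**Theorem 6.** *Assume distinct requests, (1), $qF\in\mathbb N$ and $F/\ln K\to\infty$. Then Theorems 2–4, Corollary 1 and the case $r=1$ of Theorem 5 hold under OP.*

*Proof.* **Upper bounds.** Fix $q'<q$. For each user and requested file, give the bits independent uniform labels in $[0,1]$. The $qF$ smallest labels define OP, and the labels below $q'$ define IP with parameter $q'$. The OP caches contain the IP caches except with probability $K^2e^{-\Omega(F)}=o(1/\ln n)$.

The conclusion of Lemma 2 is preserved when cover sets grow. Apply that lemma with $\varepsilon/2$ and with $q'$ close enough to $q$. Its conclusion for $\varepsilon$ and $q$ then holds under OP, with failure probability $o(1/\ln n)$, which is all that was used.

The three estimates in Theorem 3 also hold, since users are independent and each caches two given bits of a file with probability at most $q^2$. The first-moment bound in Theorem 2(a) involves bits of different files and is unchanged.

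**Lower bound for width one.** Put $H=(1+\varepsilon)^2G_1$. Call a listed bit *late* if it is added to a merged bit of size at least $H$. Each XOR has at most $H+1$ bits that are not late. It therefore suffices to show that the expected fraction of late bits tends to zero.

Fix a user $k$ and put $a=qF$. Let $c$ be a uniform listed bit of $k$. Let $c'$ be uniform among the $a$ bits of its requested file that $k$ caches, and let $Z$ consist of these $a$ bits and $c$.

Condition on $Z$, all cover sets, the other users' listed bits and the seed. Then $(c,c')$ is a uniform ordered pair of distinct elements of $Z$. The list is $\mathcal L_0\cup\{c\}$, where $\mathcal L_0$ is fixed.

For $x\in Z$, let $t(x)$ be the step at which $x$ is picked in the run on $\mathcal L_0\cup\{x\}$. The earlier steps of that run agree with the run on $\mathcal L_0$. Let $\rho$ count the $x\in Z$ that are late in their own runs, and consider the event
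$$\mathcal E_k=\{c'\text{ is late in its own run, and }t(c')\le t(c)\}.$$
Conditionally, $c$ is late with probability $\rho/(a+1)$, while $\mathcal E_k$ has probability at least $\rho(\rho-1)/(2a(a+1))$. Removing the conditioning by Jensen's inequality gives
$$\mathbb P(c\text{ is late})\le\frac1a+\sqrt{2\,\mathbb P(\mathcal E_k)}. \tag{5}$$

On $\mathcal E_k$, the merged bit $B$ that $c'$ would join is formed before step $t(c)$. It is therefore also formed in the actual run. It satisfies $|B|\ge H$, $k\in\mathcal T_B$ and $\mathcal K_B\subset\mathcal T_{c'}$.

Now condition instead on the actual list and the seed. For each $u\ne k$, this determines the number $a_u$ of bits of $k$'s requested file cached by both $u$ and $k$. The bit $c'$ then covers the users $u$ independently, with probabilities $a_u/a$.

Each $a_u$ is hypergeometric with mean $qa$. Put $\bar q=q^{1/(1+\varepsilon)}>q$. By Hoeffding's inequality, all $a_u/a$ are at most $\bar q$, except with probability $Ke^{-\Omega(F)}=o(1)$. Consequently, by Lemma 1,
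$$\frac1K\sum_k\mathbb P(\mathcal E_k)\le o(1)+\sum_{H\le j\le K}\bar q^{\,j}\,\frac nK\,\mathbb E[\tau_j]\le o(1)+e\sum_{j\ge H}\bar q^{\,j}\big(nq^j+2(j+1)F\ln n\big).$$
Since $F\bar q^{H}\le n^{-\varepsilon/2}$ and $n(q\bar q)^H\le n^{-\varepsilon}$, the right side tends to zero. Averaging (5) over $k$ and applying Jensen's inequality again completes the proof. $\blacksquare$

## VII. Conclusions

For independent placement with a fixed cache fraction, distinct requests and regime (1), we determined the best coding gain of greedy delivery of every width. SGD is asymptotically optimal among XOR cooperative deliveries. For $F\le K$, BGD needs asymptotically twice its rate, and the loss is shared by every greedy rule that merges one bit at a time. These are limits for large $K$ and do not conflict with the small-system simulations of [1].

We have not determined the gain of BGD itself for $F>K$; it lies asymptotically between $\log K$ and $\log F$. Under OP, we proved the greedy lower bound only for width one. Whether some polynomial-time algorithm outside Definition 1 beats $G_1$ by a constant factor also remains open.

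## Appendix A

*Proof of Lemma 1.* Let $B$ consist of $j$ bits of different files. Under either placement, $|\mathcal T_B|$ is dominated by $Y\sim\mathrm{Bin}(K,q^j)$. Put $\mu=Kq^j$.

For nonnegative nondecreasing $f$, we have $\mathbb E[Yf(Y)]\le\mu\,\mathbb E[f(Y+1)]$. Hence, for $x\ge0$ and integers $p\ge1$,
$$\mathbb E[(Y+x)^p]\le(\mu+x)\,\mathbb E[(Y+x+1)^{p-1}].$$
Iterating gives $\mathbb E[Y^p]\le(\mu+p)^p$.

Take $p=(j+s)\lceil\ln n\rceil$, so that $s\le p\le2(j+s)\ln n$ and $n^{j/p}\le e$. There are at most $n^j$ sets $B$, and therefore
$$\mathbb E[\tau_j^s]\le\mathbb E[\tau_j^p]^{s/p}\le\big(n^j(\mu+p)^p\big)^{s/p}\le e^s(\mu+p)^s.\qquad\blacksquare$$

## Appendix B

We use Janson's inequality [14, Theorem 2.14] in the following form. Let $(E_\alpha)$ be a finite indexed family of nonempty subsets of a set of independent trials. Let $A_\alpha$ be the event that all trials in $E_\alpha$ succeed, and put
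$$\mu=\sum_\alpha\mathbb P(A_\alpha),\qquad \Delta=\sum_{(\alpha,\alpha'):\,E_\alpha\cap E_{\alpha'}\ne\emptyset}\mathbb P(A_\alpha\cap A_{\alpha'}),$$
where $\alpha=\alpha'$ is included. Then the probability that no $A_\alpha$ occurs is at most $\exp(-\mu^2/(2\Delta))$.

*Proof of Lemma 2.* Fix $j,s,W,B_1,\dots,B_w$, and put $h=j+s$. The case $h=1$ is trivial, so let $h\ge2$. Write $\kappa=\log K$, $\varphi=\log F$ and $Q=h^2\ln^3n=K^{o(1)}$. Admissibility gives
$$\kappa-j\ge\varepsilon\kappa,\qquad\kappa+\varphi-2j-s\ge\varepsilon\kappa. \tag{6}$$

Call a tuple $\alpha=(i,c_1,\dots,c_s)\in\{1,\dots,w\}\times W^s$ *valid* if the bits of $B_i$ and $c_1,\dots,c_s$ have $h$ distinct intended users. Denote the set of these users by $\mathcal S_\alpha$. Each user has $F$ bits, so a uniform tuple is invalid with probability at most $shF/w\le Q/K\le\frac12$.

The trials are the pairs $(b,u)$, with success meaning that user $u$ caches bit $b$. For valid $\alpha$, let $E_\alpha$ consist of

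- the pairs $(c_l,u)$ with $1\le l\le s$ and $u\in\mathcal S_\alpha\setminus\{k_{c_l}\}$;
- the pairs $(b,k_{c_l})$ with $1\le l\le s$ and $b\in B_i$.

The event $A_\alpha$ gives the required extension. All the sets $E_\alpha$ have the same size. So for independent uniform valid tuples $\alpha,\alpha'$,
$$\frac\Delta{\mu^2}=\mathbb E\big[\mathbf 1_{\{\sigma>0\}}\,q^{-\sigma}\big],\qquad\sigma=|E_\alpha\cap E_{\alpha'}|. \tag{7}$$

Fix $\alpha$. At the cost of a factor 2, draw $\alpha'=(i',c'_1,\dots,c'_s)$ uniformly from all tuples and count only valid outcomes. Let $y$ be the number of $c'_l$ that lie in $\{c_1,\dots,c_s\}$. Let $z\ge y$ be the number whose intended user lies in $\mathcal S_\alpha$. Independently of $i'$, given values of $y$ and $z$ have probability at most
$$\Big(\frac{s^2}w\Big)^y\Big(\frac{shF}w\Big)^{z-y}\le Q^zq^{z\kappa+y\varphi}.$$
In each of the following three cases, these values contribute at most $2Q^{z+1}q^D/n$ to (7), with $D$ as shown.

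*Case 1: $i'=i$.* This has probability $1/w\le Q/n$. Each common bit of $W$ contributes $j+z-1$ common trials, and each bit of $B_i$ contributes $z$. Thus $\sigma=y(j+z-1)+jz$, and $\sigma>0$ requires $z\ge1$. By (6) and $z\le s$,
$$\begin{aligned}D&=z\kappa+y\varphi-y(j+z-1)-jz\\&=y(\kappa+\varphi-2j-z+1)+(z-y)(\kappa-j)\ \ge\ \varepsilon\kappa z .\end{aligned}$$

*Case 2: $i'\ne i$ and $\mathcal K_{B_{i'}}$ meets $\mathcal S_\alpha$.* The sets $B_1,\dots,B_w$ are disjoint, so this has probability at most $hF/w\le Q/K$. Only the common bits of $W$ contribute common trials. Thus $\sigma\le y(j+z-1)$, and $\sigma>0$ requires $y\ge1$. Here
$$\begin{aligned}D&=z\kappa+(y-1)\varphi-y(j+z-1)\\&=(y-1)(\kappa+\varphi-j-z+1)+(z-y)\kappa+(\kappa-j)-(z-1)\ \ge\ (\varepsilon\kappa-1)z .\end{aligned}$$

*Case 3: $i'\ne i$ and $\mathcal K_{B_{i'}}$ misses $\mathcal S_\alpha$.* We bound the probability by 1. Now $\sigma=y(z-1)$, and $\sigma>0$ requires $y\ge1$ and $z\ge2$. Here
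$$\begin{aligned}D&=(z-1)\kappa+(y-1)\varphi-y(z-1)\\&=(y-1)(\kappa+\varphi-z+1)+(z-y)\kappa-(z-1)\ \ge\ (\varepsilon\kappa-1)(z-1).\end{aligned}$$

Once $\varepsilon\kappa\ge3$, all three cases give $D\ge\varepsilon\kappa z/3$, that is, $q^D\le K^{-\varepsilon z/3}$. Summing over the cases, over $0\le y\le z$ and over $z\ge1$, we obtain for large $K$
$$\frac\Delta{\mu^2}\le\frac6n\sum_{z\ge1}(z+1)\big(Q^2K^{-\varepsilon/3}\big)^z\le\frac{K^{-\varepsilon/4}}n .$$
By Janson's inequality, the fixed choice of sets fails with probability at most $\exp(-nK^{\varepsilon/4}/2)$.

Each bit lies in $W$, in one $B_i$, or in none of them. Hence there are at most $n^2(w+2)^n=\exp(O(n\ln n))$ choices of $j,s,W,B_1,\dots,B_w$. Since $\ln n=K^{o(1)}$, the union bound is at most $e^{-n}$ for large $K$. $\blacksquare$
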